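\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rfc}{\textsc{RobustFair-$k$-Center}}
\newcommand{\alg}{\textsc{GatherAlg}}

\title{Robust Fair $k$-Center without Fairness Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust fair $k$-center, in which every cluster must respect lower and upper bounds on the share of each group even after a bounded number of group labels are changed. Duppala, Luque, Dickerson and Esmaeili introduced the problem and gave a bicriteria algorithm: its radius is at most $3$ times the optimum, but its clusters may violate the bounds. We give the first constant-factor approximation with \emph{no} violation. It runs in deterministic polynomial time for any number of groups and any proportion bounds, and needs only that the noise parameters are positive. If the smallest of them is $m$, the approximation ratio is $4$ for $m\ge 32$, $5$ for $m\ge 4$, $6$ for $m\ge 2$, and $9$ for $m=1$. These ratios hold against the natural linear relaxation, and against it the ratio $4$ is optimal: for every $m$ there is an instance on which any smaller ratio forces a violation of order $1/m$.
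\end{abstract}

\section{Introduction}\label{sec:intro}

When an algorithm sorts people into clusters that are then treated differently, a group that is concentrated in one cluster bears most of the consequences attached to that cluster. \emph{Fair clustering} guards against this by asking that the share of each group in each cluster stay within a prescribed interval \citep{chierichetti,bercea,bera}.

The group labels on record are often unreliable, since they may be self-reported or predicted. \citet{duppala} therefore proposed the \rfc{} problem. In it each group $h$ may lose up to $m_h^-$ of its recorded members and gain up to $m_h^+$ new ones, and a clustering must be fair under every such correction. Their main theorem is a $3$-approximation in which the shares may leave their intervals by $\lambda=2/\sum_h m_h^-$. To our knowledge this is still the best published guarantee.

That output need not be a feasible solution, which matters when the bounds are hard requirements. The violation comes from rounding a linear program (LP), and it has been difficult to avoid even when the labels are exact. In that case the natural LP has integrality gap $\Omega(n)$ on $n$ points \citep{bercea}, and we know of no published polynomial-time constant-factor approximation that meets general intervals exactly.

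We show that label noise removes this obstacle. A robust fair cluster satisfies each proportion bound with a margin of $m_h^-$ or $m_h^+$ points. A union of $t$ such clusters has $t$ margins but needs only one, and the other $t-1$ can absorb the rounding error. The task is then to choose centers so that \emph{every} center collects at least $t>1$ fractional clusters from nearby. Most of our work goes into doing this within radius $4$ times the LP bound.

\paragraph{Outline and Contributions:} Section~\ref{sec:related} reviews related work and the ideas we borrow. Sections~\ref{sec:prelims} and~\ref{sec:model} fix notation and state the problem. Section~\ref{sec:analysis} presents our algorithm and the main result, Theorem~\ref{thm:main}: if all noise parameters are positive, then $\lambda=0$ can be achieved with at most $k$ centers and a constant ratio. The ratio is $4$ once the parameters are at least $32$, or at least $16$ for two groups. This covers the main experiments of \citet{duppala}, where they are at least $45$. Removing the violation thus raises the ratio from $3$ to $4$, and Theorem~\ref{thm:gap} shows that this increase is unavoidable for any algorithm measured against the LP. All proofs are in the appendix.

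\section{Additional Related Work}\label{sec:related}

For exact labels and general intervals, \citet{bercea} and \citet{bera} give constant-factor approximations with a small additive violation. The recent algorithms of \citet{funk}, which also constrain the centers, have such a violation too. Guarantees without violation are known for other forms of the constraint. When each cluster must reproduce the population ratios exactly, \citet{rosner} give a $14$-approximation for $k$-center and \citet{bercea} a $5$-approximation. \citet{arutyunova} reach exact target ratios by discarding outliers, and \citet{vakilian} treats pairwise fairness, where one factor bounds the ratio between any two groups in a cluster. None of these works covers the robust constraints.

Several of our tools are standard. Moving whole fractional clusters to new centers and rounding by a flow is due to \citet{bercea}. The tree of vertices three hops apart in Lemma~\ref{lem:tree} is from \citet{khuller}. Moving LP openings inside the components of a threshold graph follows work on capacitated $k$-center \citep{cygan,an}, and asking each center for a minimum load is in the spirit of $r$-gather clustering \citep{aggarwal}. \citet{duppala} showed that unions of robust fair clusters are robust fair, and their proof discards the extra margins. Our contributions are the use of those margins, the center selections of Lemmas~\ref{lem:five} and~\ref{lem:four}, and the matching gap instance.

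\section{Preliminaries and Previous Rounding Scheme}\label{sec:prelims}

\subsection{Preliminaries}
The input is a metric space $(\cP,d)$ on $n$ points, an integer $k$, and a partition of $\cP$ into groups (colors) $\cP_h$, indexed by $h\in\cH=\{1,\dots,\ell\}$. Each color has rational bounds $0<l_h\le u_h<1$. A solution is a set $S\subseteq\cP$ of at most $k$ centers and an assignment $\phi:\cP\to S$. Its clusters are the nonempty sets $\phi^{-1}(s)$ and its radius is $\max_j d(j,\phi(j))$. As in \citet{duppala}, $\phi$ is unrestricted, so a center need not be assigned to itself.

The \emph{threshold graph} $G_R$ on $\cP$ joins two points if their distance is at most $R$. We write $\dist$ for the number of hops in $G_R$, so that $d(v,w)\le R\cdot\dist(v,w)$ within a component. Let
\[
B(v,r)=\{w:\dist(v,w)\le r\},\qquad N[v]=B(v,1),\qquad N[X]=\bigcup_{v\in X}N[v].
\]
For a vector $y$ indexed by $\cP$, the \emph{mass} of a set $X$ is $y(X)=\sum_{v\in X}y_v$.

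\subsection{Previous Rounding Scheme}
We round with the same flow procedure as \citet{duppala}.

\begin{lemma}[\citealp{bercea}]\label{lem:flow}
Let $\tilde x_{s,j}\ge0$ satisfy $\sum_{s\in S}\tilde x_{s,j}=1$ for every point $j$. In polynomial time one can assign each $j$ to a center $s$ with $\tilde x_{s,j}>0$ so that, for all $s$ and $h$, the set $C_s$ of points assigned to $s$ satisfies
\[
\Big|\,|C_s|-\sum_{j}\tilde x_{s,j}\Big|<1
\qquad\text{and}\qquad
\Big|\,|C_s\cap\cP_h|-\sum_{j\in\cP_h}\tilde x_{s,j}\Big|<1 .
\]
\end{lemma}

\section{Noise Model and Problem Statement}\label{sec:model}

The model is that of \citet{duppala}. Each color $h$ has nonnegative integer noise parameters $m_h^+$ and $m_h^-$, subject to
\begin{equation}\label{eq:consistent}
m_h^+\le\sum_{g\ne h}m_g^-,\qquad m_h^-\le\sum_{g\ne h}m_g^+ .
\end{equation}
The \emph{uncertainty set} $\cU$ consists of all colorings $\{\hat\cP_h\}_{h\in\cH}$ of $\cP$ with $|\cP_h\setminus\hat\cP_h|\le m_h^-$ and $|\hat\cP_h\setminus\cP_h|\le m_h^+$ for every $h$. A cluster $C$ is \emph{$\lambda$-violating} if
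\[
l_h-\lambda\le\frac{|C\cap\hat\cP_h|}{|C|}\le u_h+\lambda\qquad\text{for every $h$ and every coloring in $\cU$,}
\]
and it is \emph{robust fair} if this holds with $\lambda=0$. A solution has either property if all its clusters do. \rfc{} asks for a robust fair solution of minimum radius $R^*$. We assume that the instance is feasible and put
\[
m=\min_{h\in\cH}\min\{m_h^+,m_h^-\}.
\]
Our results need $m\ge1$. This holds in the one-parameter model $m_h^+=m_h^-=m$ of \citet{duppala} whenever there is any noise at all. We make no claim for instances in which some parameter is zero, which include the problem with exact labels.

\section{Algorithm and Theoretical Analysis}\label{sec:analysis}

We begin with the observations behind the algorithm. The first expresses robustness as a margin in linear constraints.

\begin{lemma}[\citealp{duppala}]\label{lem:linear}
A nonempty set $C$ is robust fair if and only if
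\begin{equation}\label{eq:linear}
l_h|C|+m_h^-\;\le\;|C\cap\cP_h|\;\le\;u_h|C|-m_h^+\qquad\text{for all }h\in\cH .
\end{equation}
\end{lemma}

\citet{duppala} fix the centers first and then solve an LP. We solve an LP first and let its solution guide the choice of centers. In the following program $\LP(R)$, the variable $y_c$ is the extent to which $c\in\cP$ is open, and $x_{c,j}$ is the extent to which $j$ is assigned to $c$.
\begin{gather}
\sum_{c}y_c\le k,\qquad \sum_{c}x_{c,j}=1\quad\forall j,\label{lp:assign}\\
0\le x_{c,j}\le y_c\le1\quad\forall c,j,\qquad x_{c,j}=0\ \text{ if } d(c,j)>R,\label{lp:open}\\
l_h\sum_{j}x_{c,j}+m_h^-y_c\;\le\;\sum_{j\in\cP_h}x_{c,j}\;\le\;u_h\sum_{j}x_{c,j}-m_h^+y_c\quad\forall c,h.\label{lp:fair}
\end{gather}
With all noise parameters zero this is the LP of \citet{bercea}. Let $R_{\LP}$ be the smallest value of $d$ at which it is feasible. By Lemma~\ref{lem:linear} an optimal clustering is an integral solution of $\LP(R^*)$, so $R_{\LP}\le R^*$.

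The margins in \eqref{lp:fair} are proportional to $y_c$. A center that takes over fractional clusters of total mass $t$ therefore holds $t$ margins. The next definition describes such a takeover. Fix a solution $(x,y)$ of $\LP(R)$, a component $V$ of $G_R$, and an integer $\alpha$. We say that $s$ \emph{serves} $c$ if $N[c]\subseteq B(s,\alpha)$, and that $s$ serves a set if it serves each of its vertices.

\begin{definition}\label{def:gather}
An \emph{$(\alpha,t)$-gathering} of $V$ is a set $S\subseteq V$ of centers together with \emph{shares} $\pi_{c,s}\ge0$, for $c\in V$ and $s\in S$, such that:
\begin{enumerate}
\item[(G1)] every vertex of $V$ is served by some center;
\item[(G2)] $\sum_s\pi_{c,s}\le1$ for every $c$, and $\pi_{c,s}>0$ only if $s$ serves $c$;
\item[(G3)] every center $s$ has \emph{load} $\sum_c\pi_{c,s}y_c\ge t$.
\end{enumerate}
\end{definition}

A component may have too little mass for a gathering with $t>1$. We therefore treat separately the \emph{$\alpha$-narrow} components, those with $V=B(v,\alpha)$ for some $v$, and make each of them one cluster. The next lemma shows that both options give exactly fair clusters. Let $\kappa=1$ if $\ell=2$, and $\kappa=2$ otherwise.

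\begin{lemma}\label{lem:round}
(1) Every component $V$ of $G_R$ is robust fair and has $y(V)\ge1$. (2) Given an $(\alpha,t)$-gathering of $V$ with $(t-1)m\ge\kappa$, one can partition $V$ in polynomial time into at most $y(V)$ robust fair clusters of radius at most $\alpha R$.
\end{lemma}

\subsection{Our Algorithm: \alg{}}

It remains to construct gatherings. This step ignores the colors and uses only that $y(N[v])\ge1$ for every $v$. The simplest construction picks vertices with disjoint neighborhoods, links them into a tree, and cuts the tree into groups of at least $t$ nodes.

\begin{lemma}\label{lem:tree}
Let $t\ge2$ be an integer. If $V$ is not $3t$-narrow, then a $(3t,t)$-gathering of $V$ can be found in polynomial time.
\end{lemma}

With $t=3$ this already gives ratio $9$ for all $m\ge1$. For larger $m$ a fraction of an extra margin is enough, and that allows a smaller radius. The next construction pairs up neighborhoods and uses a matching to look after the vertices that are left over.

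\begin{lemma}\label{lem:five}
If $V$ is not $5$-narrow, then a $(5,3/2)$-gathering of $V$ can be found in polynomial time.
\end{lemma}

These two constructions never look at the values of $y$. To reach radius $4$ we do. We first open \emph{lenders}, which are centers with mass well above $1$ nearby. The vertices far from these centers turn out to split into classes of diameter at most $2$, each with a private unit of mass. A class that needs more either joins a second class or borrows a little from the lenders. The difficulty is that arbitrarily many classes may want to borrow the same mass. We place the centers so that each vertex lends at most twice.

\begin{lemma}\label{lem:four}
If $V$ is not $4$-narrow, then a $(4,17/16)$-gathering of $V$ can be found in polynomial time.
\end{lemma}

Table~\ref{tab:ratios} lists the resulting pairs $(\alpha,t)$ and the values of $m$ for which $(t-1)m\ge\kappa$. Algorithm~\ref{alg:main} puts the steps together.

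\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Ratio $\alpha$ & $4$ & $5$ & $6$ & $9$\\
Load $t$ & $17/16$ & $3/2$ & $2$ & $3$\\
\midrule
Any number of colors & $m\ge32$ & $m\ge4$ & $m\ge2$ & $m\ge1$\\
Two colors & $m\ge16$ & $m\ge2$ & $m\ge1$ & $m\ge1$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios with no fairness violation.}\label{tab:ratios}
\end{table}

\begin{algorithm}[h]
\caption{\alg{}}\label{alg:main}
\textbf{Input}: A feasible instance of \rfc{} with $m\ge1$\\
\textbf{Output}: A robust fair solution
\begin{algorithmic}[1]
\STATE Let $(\alpha,t)$ be the leftmost column of Table~\ref{tab:ratios} that applies to the instance.
\STATE Find $R=R_{\LP}$ and a solution $(x,y)$ of $\LP(R)$.
\FOR{each component $V$ of $G_R$}
\IF{$V=B(v,\alpha)$ for some $v$}
\STATE Make $V$ one cluster with center $v$.
\ELSE
\STATE Compute an $(\alpha,t)$-gathering of $V$ by Lemma~\ref{lem:tree}, \ref{lem:five} or~\ref{lem:four}.
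\STATE Partition $V$ into clusters by Lemma~\ref{lem:round}.
\ENDIF
\ENDFOR
\RETURN all the clusters and their centers
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every feasible instance of \rfc{} with $m\ge1$, \alg{} runs in deterministic polynomial time and returns a solution with at most $k$ centers, fairness violation $\lambda=0$, and radius at most $\alpha R_{\LP}\le\alpha R^*$, where $\alpha$ is given by Table~\ref{tab:ratios}. In particular it is always a $9$-approximation, and it is a $4$-approximation when $m\ge32$.
\end{theorem}

\subsection{Failure of LP Rounding Below Ratio 4}

One might hope that with enough noise the violation could be removed at ratio $3$. No rounding of $\LP(R)$ can do so. In the instance behind the next theorem, any radius below $4$ forces almost as many clusters as the LP has units of mass. Some cluster then has almost no spare margin, and a parity obstruction makes it unfair.

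\begin{theorem}\label{thm:gap}
For every $m\ge1$ there is a feasible two-color instance with all noise parameters equal to $m$ such that $\LP(1)$ is feasible, but every $\lambda$-violating solution of radius less than $4$ has $\lambda\ge 1/(192m)$.
\end{theorem}

On this instance the bound of \citet{duppala} reads $\lambda=1/m$. So below ratio $4$ against the LP, their violation can be reduced by at most a constant factor. Theorems~\ref{thm:main} and~\ref{thm:gap} together show that the integrality gap $\sup R^*/R_{\LP}$ lies in $[4,9]$ for every $m\ge1$ and equals $4$ for every $m\ge32$. Theorem~\ref{thm:gap} is not an NP-hardness result, and we leave open whether some other method achieves ratio $3$ with no violation.

\appendix

\section{Useful Facts}

We use the first fact throughout without comment.

\begin{fact}\label{fact:basic}
Let $(x,y)$ be a solution of $\LP(R)$.
(1) $y(N[v])\ge1$ for every $v$.
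(2) $N[v]$ and $N[w]$ intersect if and only if $\dist(v,w)\le2$.
(3) If $\dist(s,v)\le\alpha-1$ then $s$ serves $v$, and if $\dist(s,v)\le\alpha-2$ then $s$ serves $N[v]$.
\end{fact}
\begin{proof}
By \eqref{lp:assign} and \eqref{lp:open}, $1=\sum_{c\in N[v]}x_{c,v}\le y(N[v])$. The other parts follow from the definitions.
\end{proof}

\begin{fact}[K\H{o}nig's theorem]\label{fact:konig}
In a bipartite graph one can find in polynomial time a matching and a vertex cover such that the cover consists of exactly one endpoint of each matching edge.
\end{fact}

\section{Omitted Proofs}

When building a gathering, to \emph{give} a set $X$ to a center $s$ means to add $1$ to $\pi_{c,s}$ for each $c\in X$. To give a share $\theta$ of $X$ means to add $\theta$ instead. If a vertex is opened several times, its copies are merged at the end and their shares are added, which preserves (G1)--(G3).

\subsection{Proof of Lemma~\ref{lem:linear}}
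We include the argument for completeness. A coloring in $\cU$ lowers the number of points of color $h$ in $C$ by at most $m_h^-$ and raises it by at most $m_h^+$. Hence \eqref{eq:linear} is sufficient.

Conversely, let $C$ be robust fair. By \eqref{eq:consistent}, some coloring in $\cU$ moves $\min\{m_h^-,|C\cap\cP_h|\}$ points of $C\cap\cP_h$ to other colors and changes nothing else. Since $l_h>0$, this gives $|C\cap\cP_h|>m_h^-$ and the left inequality. Thus $C$ has more than $m_g^-$ points of every color $g$. By \eqref{eq:consistent} again, some coloring in $\cU$ moves $m_h^+$ points of $C$ into color $h$ and changes nothing else. This gives the right inequality. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
(1) By \eqref{lp:assign} and \eqref{lp:open}, the sum $\sum_{c\in V}x_{c,j}$ is $1$ for $j\in V$ and $0$ otherwise. Summing \eqref{lp:fair} over $c\in V$ gives
\[
l_h|V|+m_h^-\,y(V)\le|V\cap\cP_h|\le u_h|V|-m_h^+\,y(V).
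\]
The component contains some $N[v]$, so $y(V)\ge1$ and \eqref{eq:linear} holds.

(2) Each center has load at least $t>1$, and the loads sum to at most $y(V)$. Hence $|S|\le y(V)$. By (G1) we can raise shares until $\sum_s\pi_{c,s}=1$ for all $c\in V$, while keeping (G2) and (G3). For $s\in S$ and $j\in V$ put
\[
\tilde x_{s,j}=\sum_{c\in V}\pi_{c,s}\,x_{c,j}.
\]
Then $\sum_s\tilde x_{s,j}=1$. If $\tilde x_{s,j}>0$, then $j\in N[c]$ for some $c$ served by $s$, so $d(s,j)\le\alpha R$. Lemma~\ref{lem:flow} therefore partitions $V$ into sets $C_s$ of radius at most $\alpha R$.

Fix $s$ and let $X=\sum_j\tilde x_{s,j}$ and $X_h=\sum_{j\in\cP_h}\tilde x_{s,j}$. Multiplying \eqref{lp:fair} by $\pi_{c,s}$, summing over $c$, and using (G3), we get
\[
X_h-l_hX\ge t\,m_h^-,\qquad u_hX-X_h\ge t\,m_h^+ .
\]
Let $e=|C_s|-X$ and $e_h=|C_s\cap\cP_h|-X_h$ be the rounding errors. For $\theta\in[0,1]$ we have $|e_h-\theta e|<2$. If there are only two colors $h$ and $g$, then $e=e_h+e_g$, and so $|e_h-\theta e|=|(1-\theta)e_h-\theta e_g|<1$. In both cases $|e_h-\theta e|<\kappa\le(t-1)m$. Taking $\theta=l_h$ and $\theta=u_h$ gives
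\[
|C_s\cap\cP_h|-l_h|C_s|> t\,m_h^--\kappa\ge m_h^-,\qquad
u_h|C_s|-|C_s\cap\cP_h|> t\,m_h^+-\kappa\ge m_h^+ .
\]
So $C_s$ is nonempty and satisfies \eqref{eq:linear}. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
Start with a set $W$ holding one vertex, the root. While some vertex is at distance exactly $3$ from $W$, add it to $W$ as a child of a nearest member. The result is a tree on $W$ in which each edge spans three hops. The sets $N[w]$, $w\in W$, are pairwise disjoint. Since $V$ is connected, every vertex ends within distance $2$ of $W$. We have $|W|\ge t$, since otherwise all of $V$ would be within $3t$ of the root.

We split $W$ into groups of at least $t$ nodes, each with a center that is at most $t-1$ tree edges from every member. While the remaining tree has depth at least $t$, take a deepest node and its ancestor $s$ that lies $t-1$ edges above it. Remove the subtree rooted at $s$ and make it a group with center $s$. At the end a tree of depth at most $t-1$ remains. If it has at least $t$ nodes, make it a group centered at the root. Otherwise add it to the group removed last. The center of that group has its parent in the remaining tree, which has at most $t-1$ nodes, so it is within $t-1$ edges of all of them.

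Open the group centers. For each $c\in V$ choose a nearest $w\in W$ and give $c$ to the center $s$ of the group of $w$. Then $\dist(s,c)\le3(t-1)+2$, so $s$ serves $c$. Each center receives $N[w]$ for every $w$ in its group, so its load is at least $t$. \qed

\subsection{Proof of Lemma~\ref{lem:five}}
Start with $W=\emptyset$. While there are two vertices at distance $3$ or $4$ from each other and at distance at least $3$ from $W$, add them to $W$ as a \emph{pair}. Since $V$ is not $5$-narrow, at least one pair is added. Let $U$ be the set of vertices at distance at least $3$ from the final $W$. No two vertices of $U$ are at distance $3$ or $4$. Hence being within distance $2$ is an equivalence relation on $U$, and we call its parts \emph{classes}.

Form a bipartite graph that links a class $K$ to $w\in W$ when $\dist(K,w)=3$. Every class has a link: if $\dist(K,W)\ge4$, the second vertex of a shortest path from $K$ to $W$ would lie in $U$ and hence in $K$, which is impossible. Take a matching and a cover as in Fact~\ref{fact:konig}, and open centers as follows.
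\begin{itemize}
\item For each matching edge $(K,w)$, fix $z_K\in K$ with $\dist(z_K,w)=3$. If $w$ is in the cover, open $w$. Otherwise open the neighbor of $w$ on a shortest path to $z_K$. Give this center $N[z_K]$ and a share $1/2$ of $N[w]$.
\item For each pair $\{w,w'\}$ with at least one unmatched member, open a vertex within distance $2$ of both. Give it the unused shares of $N[w]$ and $N[w']$.
\end{itemize}
The sets $N[w]$ and $N[z_K]$ are pairwise disjoint. Each center is within distance $3$ of the vertices $w$, $w'$ or $z_K$ whose neighborhoods it draws on. So (G2) holds, and every load is at least $3/2$.

We check (G1). Each $w\in W$ is within distance $2$ of a center, so every vertex outside $U$ is within distance $4$ of a center and is served. Now let $c$ belong to a class $K$. If $K$ is in the cover, then it is matched to a vertex outside the cover. The corresponding center is at distance $2$ from $z_K$, and hence within $4$ of $c$.

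If $K$ is not in the cover, then every $w$ linked to $K$ is in the cover, and so is matched and open. If $\dist(c,W)=3$, a nearest $w$ is linked to $K$ and serves $c$. Otherwise $N[c]\subseteq U$, and hence $N[c]\subseteq K$. Any $w$ linked to $K$ has $K\subseteq B(w,5)$, so it serves $c$. \qed

\subsection{Proof of Lemma~\ref{lem:four}}
Let $\alpha=4$, $t=17/16$, $\delta=15/32$ and $\beta=2/15$. These constants satisfy
\begin{equation}\label{eq:constants}
\delta<\tfrac12,\qquad t=2(1-\delta)=1+\beta\delta,\qquad (1-2\beta)(1+\delta)=\tfrac{517}{480}>t .
\end{equation}
The construction has four phases. The centers opened in the first two are \emph{lenders}. Each lender has a \emph{holding}, which is a set of mass at least $1+\delta$ that it serves, and it is given a share $1-2\beta$ of that set.

\paragraph{Phase 1.} Start with $Z=\emptyset$. While some vertex $s$ has $y(B(s,2)\setminus Z)\ge1+\delta$, open $s$ as a lender with holding $B(s,2)\setminus Z$, and add $B(s,2)$ to $Z$.

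\medskip
From now on $Z$ denotes the final set. Let $S_1$ be the set of centers opened so far, and let $U$ be the set of vertices at distance at least $4$ from all of them. Vertices outside $U$ are served by $S_1$. For $u\in U$ the set $N[u]$ avoids $Z$. Moreover,
\begin{equation}\label{eq:close}
y\big(N[v]\setminus(Z\cup N[u])\big)<\delta\qquad\text{whenever } u\in U,\ v\in V \text{ and } \dist(u,v)\le2 .
\end{equation}
Indeed, take $z\in N[u]\cap N[v]$. The set $B(z,2)\setminus Z$ has mass less than $1+\delta$. It contains both the set in \eqref{eq:close} and the disjoint set $N[u]$, whose mass is at least $1$.

\begin{claim}\label{cl:classes}
Being within distance $2$ is an equivalence relation on $U$. For its classes $K$, the sets $N[K]$ are pairwise disjoint and avoid $Z$. Every class has $\dist(K,S_1)=4$.
\end{claim}
\begin{proof}
Let $u,v,w\in U$, with $u$ and $w$ both within distance $2$ of $v$. Since $N[v]$ avoids $Z$, \eqref{eq:close} shows that $N[v]\setminus N[u]$ and $N[v]\setminus N[w]$ each have mass less than $1/2$. Some vertex of $N[v]$ therefore lies in both $N[u]$ and $N[w]$, so $\dist(u,w)\le2$. This proves the first statement, and the second follows.

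Adjacent vertices of $U$ lie in the same class. If $S_1$ were empty, the connected set $V=U$ would be a single class, and so $4$-narrow. Hence $S_1\neq\emptyset$. If $\dist(K,S_1)\ge5$, the second vertex of a shortest path from $K$ to $S_1$ would lie in $U$ and hence in $K$, which is impossible.
\end{proof}

All classes start out \emph{unsettled}. Each center opened from now on settles one or two of them.

\paragraph{Phase 2.} Look for a vertex $s$ and two distinct unsettled classes $K,K'$ such that $s$ serves $K\cup K'$, and the set $X$ of vertices of $N[K]\cup N[K']$ served by $s$ has $y(X)\ge1+\delta$. Open $s$ as a lender with holding $X$, and settle $K$ and $K'$. Repeat until no such triple exists.

\medskip
Let $\cK$ be the family of classes that are unsettled at this point, and let
\[
A=V\setminus\bigcup_{K\in\cK}N[K].
\]
The holdings are pairwise disjoint subsets of $A$, and $Z\subseteq A$. Call a vertex $v$ a \emph{port} if $y(N[v]\cap A)\ge\delta$. Call $K\in\cK$ \emph{light} if $y(N[K])<t$, and for a light class define
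\[
\overline K=\{v\in V:\ y(N[v]\cap N[K])>1-\delta\}.
\]
Then $K\subseteq\overline K$. Since $2(1-\delta)=t>y(N[K])$, the neighborhoods of any two vertices of $\overline K$ intersect. That is,
\begin{equation}\label{eq:diam}
\dist(v,w)\le2\qquad\text{for all }v,w\in\overline K .
\end{equation}

\begin{claim}\label{cl:step}
Let $K$ be light, let $a\in\overline K$, and let $v\in N[a]$ satisfy $\dist(v,K)\le2$. Then $v\in\overline K$ or $v$ is a port.
\end{claim}
\begin{proof}
If $N[v]\subseteq N[K]\cup A$, the claim follows from $y(N[v])\ge1$. Otherwise there are a class $K'\in\cK\setminus\{K\}$, a vertex $c'\in K'$, and a vertex $z\in N[v]\cap N[c']$.

The vertex $z$ is within distance $3$ of all of $K'$, so it serves $K'$. It is within distance $2$ of both $c'$ and $a$, so it serves $N[c']$ and $N[a]\cap N[K]$. These two sets are disjoint and have total mass more than $2-\delta>1+\delta$. Phase 2 ended with $K$ and $K'$ unsettled, so $z$ must fail to serve some $c\in K$. Hence $\dist(z,c)\ge4$ and $\dist(v,c)\ge3$. Thus $N[v]$ avoids $N[c]$, and
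\[
y(N[v]\cap N[K])\le y(N[K])-y(N[c])<t-1=1-2\delta .
\]
Applying \eqref{eq:close} to a vertex $u\in K$ within distance $2$ of $v$ gives $y(N[v]\setminus(Z\cup N[K]))<\delta$. Therefore $y(N[v]\cap Z)>1-(1-2\delta)-\delta=\delta$, and $v$ is a port.
\end{proof}

\begin{claim}\label{cl:port}
For every light class $K$ there are a vertex $a_K\in\overline K$ and a port $b_K\in N[a_K]$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:classes} there is a path $v_0,\dots,v_4$ with $v_0\in K$ and $v_4\in S_1$. Since $N[v_3]\subseteq B(v_4,2)\subseteq Z$, the vertex $v_3$ is a port. Let $i\in\{1,2,3\}$ be the least index for which $v_i$ is a port. We have $v_0\in\overline K$. The vertices $v_1,\dots,v_{i-1}$ are not ports and lie within distance $2$ of $K$, so Claim~\ref{cl:step} puts them in $\overline K$ one after another. Take $a_K=v_{i-1}$ and $b_K=v_i$.
\end{proof}

\paragraph{Phase 3.} Go through the classes $K\in\cK$ in any order.
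\begin{enumerate}
\item[(a)] If $K$ is not light, open any vertex of $K$, give it $N[K]$, and settle $K$.
\item[(b)] If $K$ is light, look for a port $b\in N[K]$ at distance at least $3$ from every port opened earlier by this rule. If there is one, open it and settle $K$. Give it $N[c]$ for one $c\in K\cap N[b]$, and a share $\beta$ of $N[b]\cap A$.
\end{enumerate}
In both cases the new center is within distance $3$ of all of $K$ and of everything it is given, so it serves these vertices. A class that rule (b) passes over is partly served already, as the next claim shows.

\begin{claim}\label{cl:rest}
Let $K$ be unsettled after Phase 3, and let $s$ be any vertex with $\dist(s,a_K)\le2$. Then every $c\in K$ is served by $s$ or by a center of Phase 3.
\end{claim}
\begin{proof}
The class $K$ is light. Suppose that $N[c]$ contains a port. Rule (b) did not apply to $K$, so this port is within distance $2$ of an opened port. The latter is within distance $3$ of $c$ and serves it. If $N[c]$ contains no port, Claim~\ref{cl:step} with $a=c$ gives $N[c]\subseteq\overline K$. By \eqref{eq:diam}, $\overline K\subseteq B(a_K,2)\subseteq B(s,4)$, so $s$ serves $c$.
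\end{proof}

\paragraph{Phase 4.} Settle the remaining classes in two steps.
\begin{enumerate}
\item[(a)] While there are distinct unsettled classes $K,K'$ and a vertex $z\in N[b_K]\cap N[b_{K'}]$, open $z$ and settle both classes. Give $z$ the sets $N[a_K]\cap N[K]$ and $N[a_{K'}]\cap N[K']$.
\item[(b)] Then, for each class $K$ that is still unsettled, open $a_K$ and settle $K$. Give $a_K$ the set $N[c]$ for one $c\in K$, and a share $\beta$ of $N[b_K]\cap A$.
\end{enumerate}
In (a) the center is within distance $2$ of $a_K$ and of $a_{K'}$. In (b) it is within distance $1$ of $b_K$ and, by \eqref{eq:diam}, within distance $2$ of $c$. So these centers also serve everything they are given.

\medskip
Each phase runs in polynomial time. We now verify Definition~\ref{def:gather}.

(G1) Vertices outside $U$ are served by $S_1$. A class settled in Phase 2 or 3 is served by the center that settled it. A class settled in Phase 4 is covered by Claim~\ref{cl:rest}.

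(G2) We have seen that every center serves what it is given. A vertex of $N[K]$ with $K\in\cK$ can only be given to the center that settles $K$. A vertex of $A$ lies in at most one holding. It lies in at most one set $N[b]$ of Phase 3(b), because those ports are at distance at least $3$ from each other. It lies in at most one set $N[b_K]$ of Phase 4(b), because step 4(a) had ended. Its shares therefore sum to at most $(1-2\beta)+\beta+\beta=1$.

(G3) A lender has load at least $(1-2\beta)(1+\delta)$. A center of Phase 3(a) has load $y(N[K])\ge t$. A center of Phase 3(b) or 4(b) has load at least $1+\beta\delta$. A center of Phase 4(a) has load more than $2(1-\delta)$. By \eqref{eq:constants}, each of these is at least $t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The value $R_{\LP}$ is found by solving at most $n^2$ linear programs of polynomial size, and $R_{\LP}\le R^*$. The chosen column of Table~\ref{tab:ratios} satisfies $(t-1)m\ge\kappa$. By Lemma~\ref{lem:round}(1), an $\alpha$-narrow component $V$ becomes one robust fair cluster of radius at most $\alpha R_{\LP}$, and $1\le y(V)$. Any other component has an $(\alpha,t)$-gathering by Lemma~\ref{lem:tree}, \ref{lem:five} or~\ref{lem:four}. By Lemma~\ref{lem:round}(2) it becomes at most $y(V)$ robust fair clusters of radius at most $\alpha R_{\LP}$. The total number of centers is at most $y(\cP)\le k$. \qed

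\subsection{Proof of Theorem~\ref{thm:gap}}
Let $D=8m+3$, $M=2D+\frac12$ and $k=D+1$. The metric is the hop distance in the following graph. A clique $Q$ consists of $D$ blue vertices $b_1,\dots,b_D$ and $(D+1)/2$ red vertices. For each $i=1,\dots,D$ there are
\begin{itemize}
\item a set $A_i$ of $D$ red vertices, each adjacent to $b_i$;
\item a red vertex $c_i$, adjacent to all of $A_i$;
\item a set $E_i$ of $D$ blue vertices, each adjacent to $c_i$.
\end{itemize}
There are $n=D(2D+1)+D+(D+1)/2=(D+1)M$ points. The bounds are
\[
l_{\mathrm{red}}=\frac{D+\frac12-m}{M},\quad u_{\mathrm{red}}=\frac{D+\frac12+m}{M},\quad
l_{\mathrm{blue}}=\frac{D-m}{M},\quad u_{\mathrm{blue}}=\frac{D+m}{M}.
\]

\emph{The LP solution.} Put $y_{c_i}=1$ and $y_{b_i}=1/D$, and let $y$ be zero elsewhere. Assign $E_i\cup\{c_i\}$ fully to $c_i$. Assign each point of $A_i$ to $b_i$ to the extent $1/(2D)$, and to $c_i$ for the rest. Assign each point of $Q$ to each $b_i$ to the extent $1/D$. Every $c$ then receives red weight $(D+\frac12)y_c$ and blue weight $Dy_c$, so \eqref{lp:fair} holds with equality. Hence $\LP(1)$ is feasible. By Lemma~\ref{lem:round}(1) the whole set $\cP$ is robust fair, so the instance is feasible.

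\emph{Integral solutions.} Consider a $\lambda$-violating solution of radius less than $4$, and hence at most $3$. Points of different sets $E_i$ are at distance $7$, so there are at least $D$ clusters. Some cluster $C$ therefore has $|C|\le n/D<2D+3$. Thus $|C|\le2D+2\le24m$, and $\sigma=|C|/M$ is at most $1+1/D$.

If $C$ has at most $m$ points of some color, a coloring in $\cU$ removes that color from $C$, and then $\lambda\ge(D-m)/M>1/4$. Otherwise, colorings in $\cU$ can change the number $r$ of red points in $C$ by $m$ in either direction. The two red bounds then give
\[
\big|r-\sigma(D+\tfrac12)\big|\le(\sigma-1)m+\lambda|C| .
\]
Twice the left side equals $\big|(2r-|C|)-\sigma/2\big|$. Since $2r-|C|$ is an integer, this is at least $\frac12-\frac12|\sigma-1|$. Hence
\[
2\lambda|C|\ge\tfrac12-\Big(\tfrac12|\sigma-1|+2(\sigma-1)m\Big).
\]
The term in parentheses is at most $0$ if $\sigma\le1$, and at most $(2m+\frac12)/D<\frac14$ if $\sigma>1$. It follows that $\lambda\ge1/(8|C|)\ge1/(192m)$. \qed

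\end{document}
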